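# Locking and exponential peak acceleration of the bioinspired reference model in approximation-free suspension control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The X-shaped bioinspired reference model is defined only until its shorter rods stand upright, where the virtual leg locks. This paper asks whether the leg can lock in closed loop, and what the passenger feels when it nearly does. The plant is a quarter car with a linear damped tire, an unknown suspension force of polynomial growth and an unsaturated actuator. The controller is the three-step approximation-free law of Hu et al. with symmetric bounds.

With the joint friction given by Lagrange's equation, the leg never locks on any continuous road, but the peak body acceleration can be exponentially large. For a start from rest, its logarithm is asymptotic to an explicit constant times:

- $(\ln T)^{1/3}$, almost surely, after a long time $T$ on the standard random road;
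- $A^{1/3}$ on a smooth road of large amplitude $A$, around a simple zero of the tire force of the rigid vehicle;
- $A^{1/2}$ on the worst road with vertical speed at most $A$, as $A\to\infty$.

The constants do not depend on the leg's springs, the gains or the performance functions. The Lagrangian friction exponent 2 is critical. Exponents in $[1,2)$ lock the leg almost surely on the random road, while larger exponents make the peak at most polynomial in $A$.

## I. Introduction

An active suspension can be made to imitate a mechanism that is not installed in the vehicle. One such mechanism is the X-shaped isolator modeled on a crane's leg [2]. In Ref. [3], it was used as the reference model of an adaptive controller. In Ref. [4], its damping was redesigned and combined with fuzzy adaptive control. Hu et al. [1] removed the approximator by using prescribed performance control (PPC) [5], which confines each error through a logarithmic transformation.

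The usual PPC argument needs a bounded reference. Here the reference is driven by the wheel, the wheel is driven by the controller, and the leg force is infinite at both ends of the leg's travel. The boundedness result used in [1, Lemma 1] assumes that the leg stays in a working range and that the wheel acceleration is small relative to the leg's state. Both assumptions concern closed-loop signals. It is therefore natural to ask whether a road can lock the leg, and at what cost locking is avoided.

The closest mathematical work comes from lubrication and impact theory. A drag proportional to the inverse gap stops a sphere at a distance exponentially small in its approach speed [6], and a nonintegrable drag prevents contact [7], [8]. In Refs. [8] and [9], vanishing viscosity limits of such models gave sticking and gluey contact laws. In Ref. [10], dissipative impacts were obtained from stiff damped penalties. For a randomly accelerated particle, the scaling of distance with the cube of speed is classical [11], [12]. The no-contact argument is borrowed below. These works do not say how fast a controlled suspension closes on its limit, and that speed decides the peak force.

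This paper makes two contributions. Firstly, the closed loop is reduced to a planar system whose input is known up to an error bounded independently of the road. To leading order, the joint friction is the time derivative of the PPC transformation, so the leg enforces its own performance bound. This gives global existence with no assumption on closed-loop signals.

Secondly, and mainly, the logarithm of the peak acceleration is determined to leading order, with its constant, on random, smooth and worst-case roads. The lower bounds hold for every controller whose tracking error and error rate are bounded independently of the road. To our knowledge, no such law was known for this reference model.

Section II states the model. Section III proves global existence and derives an impact limit. Section IV obtains the three laws, and Section V concludes.

## II. Problem formulation

Let $z_s$, $z_u$ and $z_r$ be the displacements of the body, wheel and road, and put $z_1=z_s-z_u$ and $m=m_s+m_u$. The plant is

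$$
\begin{aligned}
m_s\ddot z_s&=\chi(z_1,\dot z_1)+u,\\
m_u\ddot z_u&=-\chi(z_1,\dot z_1)-u-k_t(z_u-z_r)-c_t(\dot z_u-\dot z_r).
\end{aligned}\tag{1}
$$

The reference model is a virtual mass $M$, with displacement $y$, standing on the wheel. Its leg has rods of lengths $L_1<L_2$ and rest angle $\theta_1\in(0,\pi/2)$. Define

$$
\ell=2L_1,\quad D=2\ell,\quad x_0=\ell\sin\theta_1,\quad x=x_0+y-z_u,\quad d=\ell-|x|.
$$

Thus $x$ is the height of the leg. With $\sigma_i(x)=\sqrt{L_i^2-x^2/4}$, the model of [1] reads

$$
M\ddot y=-f(x)-\mu(x)\dot x,\tag{2}
$$

$$
\begin{aligned}
f(x)&=k_v(x-x_0)+\frac{k_hx}{4}\big[\sigma_1(x_0)+\sigma_2(x_0)-\sigma_1-\sigma_2\big]\Big(\frac1{\sigma_1}+\frac1{\sigma_2}\Big),\\
\mu(x)&=\mu_1+\mu_2n_x\Big(\frac1{2\sigma_1}+\frac1{2\sigma_2}\Big)^{\beta}.
\end{aligned}\tag{3}
$$

Lagrange's equation [1, (A4)] gives $\beta=2$, whereas [1, (7)] prints $\beta=1$, presumably by a misprint. We allow any $\beta\ge1$. The model is smooth on $(-\ell,\ell)$, including the flat position $x=0$. Since the leg exists only in software, this whole interval is its domain.

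Let $\rho_i(t)=(\rho_{i0}-\rho_{i\infty})e^{-l_it}+\rho_{i\infty}$, with $\rho_{i0}>\rho_{i\infty}>0$ and $l_i>0$. With symmetric bounds, and with constant factors absorbed in the gains, the controller of [1] is

$$
\begin{gathered}
e_1=z_s-y,\qquad e_2=\dot e_1+k_1\varepsilon_1,\qquad e_3=\dot z_s+k_2\varepsilon_2,\qquad u=-k_3\varepsilon_3,\\
\xi_i=e_i/\rho_i,\qquad \varepsilon_i=\ln\frac{1+\xi_i}{1-\xi_i}.
\end{gathered}\tag{4}
$$

The following assumptions hold throughout.

**Assumption 1.** All masses, coefficients and gains are positive constants. In particular, $c_t,k_h,\mu_2>0$.

**Assumption 2.** The unknown force $\chi$ is locally Lipschitz, and $|\chi|\le C(1+|z_1|+|\dot z_1|)^q$ for some $q\ge1$.

**Assumption 3.** The road is continuous with $z_r(0)=0$. Initially $|x|<\ell$ and $|\xi_i|<1$.

If $m_u\dot z_u-c_tz_r$ is used as a state, the closed-loop vector field is continuous in time and locally Lipschitz on $\{|x|<\ell,\ |\xi_i|<1\}$. Hence there is a unique maximal solution. The leg *locks* if this solution ends at a finite time with $x\to\pm\ell$. A start *from rest* means that $z_s,z_u,y$ and their velocities vanish at $t=0$. The quantity of interest is

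$$
\mathcal A_T=\max_{0\le t\le T}|\ddot z_s(t)|.
$$

Positive constants $C,c$ may depend on the parameters and the initial state. They do not depend on time or on the road, except through a fixed profile or probability law in Section IV. We write $\asymp$ for two-sided bounds with such constants. Put

$$
F=\frac{mf}{Mm_u},\quad b=\frac{m\mu}{Mm_u},\quad B(x)=\int_{x_0}^xb,\quad
\gamma=\frac{m\mu_2n_x}{4L_1Mm_u},\quad \kappa=\frac{c_t}{m_u}.\tag{5}
$$

**Lemma 1.** Near $\pm\ell$, one has $F\operatorname{sgn}x\asymp d^{-1/2}$ and $b\asymp d^{-\beta/2}$. Hence $F$ is integrable and $|F|\le Kb$ for a constant $K$. If $\beta<2$, then $B$ is bounded. If $\beta>2$, then $|B|\asymp d^{1-\beta/2}$ near $\pm\ell$. If $\beta=2$, then

$$
B(x)=\gamma\ln\frac{\ell+x}{\ell-x}+O(1).
$$

The proof is in the Appendix. The last formula is the transformation in (4), applied to $x/\ell$. Lemma 1 treats the two ends alike, so each one-sided statement below has a mirror image.

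## III. Closed-loop analysis

### A. Reduced system

The *rigid vehicle* is the mass $m$ mounted directly on the tire. Its displacement $Z_0$ and tire force $N$ satisfy

$$
m\ddot Z_0=N=k_t(z_r-Z_0)+c_t(\dot z_r-\dot Z_0),\qquad Z_0(0)=\dot Z_0(0)=0.\tag{6}
$$

Put $p_0=-(m/m_u)\dot Z_0$, $w=(m/m_u)\dot y$ and $v=\dot x$.

**Lemma 2.** While the solution exists, $|\varepsilon_1|+|\dot\varepsilon_1|+|\dot e_1|\le C$, and

$$
\dot x=v=w+p(t),\qquad \dot w=-F(x)-b(x)v,\qquad |p-p_0|\le C,\tag{7}
$$

where $p$ is continuous.

**Proof.** Let $r_i=2\cosh^2(\varepsilon_i/2)/\rho_i$, so that $\dot\varepsilon_i=r_i(\dot e_i-\xi_i\dot\rho_i)$. As in [5],

$$
\dot\varepsilon_1=r_1(e_2-k_1\varepsilon_1-\xi_1\dot\rho_1).
$$

Since $|e_2|<\rho_{20}$, this bounds $\varepsilon_1$, and then $\dot\varepsilon_1$ and $\dot e_1$.

The center of mass $Z=(m_sz_s+m_uz_u)/m$ obeys the differential equation in (6) with $z_r$ replaced by $z_r+(m_s/m)z_1$. The deflection $z_1=x-x_0+e_1$ is bounded by $D+\rho_{10}$. The transfer function from road to velocity, $s(c_ts+k_t)/(ms^2+c_ts+k_t)$, is proper and stable. Therefore $|Z-Z_0|+|\dot Z-\dot Z_0|\le C$. Finally,

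$$
\dot y=\dot Z+\frac{m_u}{m}\dot x-\frac{m_s}{m}\dot e_1,
$$

which gives (7) with $p=(m_s\dot e_1-m\dot Z)/m_u$. ∎

Two consequences of (7) will be used repeatedly. The first is

$$
\frac{d}{dt}\big(w+B(x)\big)=-F(x).\tag{8}
$$

The second is a backward comparison. For fixed $t$, put $g(r)=v(t)-p(t)+p(r)$. Then

$$
g>K\ \text{on }[s,t]\quad\Longrightarrow\quad v\ge g\ \text{on }[s,t].\tag{9}
$$

Indeed, $\dot w\le0$ wherever $v\ge K$. Going backward from $t$, we have $v\ge g$ as long as $v\ge K$, so $v$ never comes down to $K$.

Define

$$
H=\max\{|v|,|B(x)|\},\qquad \Pi_T=1+\max_{[0,T]}|p_0|.
$$

By stability of (6), $\Pi_T\le C(1+A)$ if either $|z_r|\le A$ or $|\dot z_r|\le A$. A solution starting from rest is extended to $t<0$ by $x=x_0$ and $w=p=z_r=0$. The extension satisfies (7).

### B. Global theorem and proof

**Theorem 1.** Consider (1)–(4) under Assumptions 1–3.

(a) The solution can end in finite time only by locking.

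(b) If $\beta\ge2$, the solution is global and $H\le C\Pi_T$ on $[0,T]$. If also $z_r$ is bounded, then all states, the $\varepsilon_i$ and $u$ are bounded, and $\inf d>0$.

(c) If $\beta>2$, then $\mathcal A_T\le C\,\Pi_T^{\max\{q,\,(2\beta-2)/(\beta-2)\}}$.

(d) If $\beta=2$ and the start is from rest, then for each $h>0$

$$
|\ddot z_s(t)|\le C_h(1+\bar H)^qe^{\bar H/\gamma},\qquad \bar H=\max_{[t-h,t]}H.\tag{10}
$$

**Proof.** We work on the part of $[0,T]$ where the solution exists.

*Phase A: the leg.* Since $\dot w=-b(w+p+F/b)$, we have $|w|\le\max\{|w(0)|,\sup|p|+K\}$. Thus $|w|+|v|\le C\Pi_T$.

Choose $x_*\in(|x(0)|,\ell)$ with $F\operatorname{sgn}x>0$ for $|x|\ge x_*$. While $x\ge x_*$, the quantity $w+B$ decreases by (8), so $B(x)\le B(x_*)+2\sup|w|$. Together with the mirror bound, this gives $H\le C\Pi_T$. For $\beta\ge2$, Lemma 1 then keeps $d$ away from zero.

*Phase B: the controller.* The velocity $\dot z_s=(m_u/m)w+\dot e_1$ is bounded by $C\Pi_T$. Hence so is $\varepsilon_2=(e_3-\dot z_s)/k_2$. Differentiating (4) gives $\dot\varepsilon_3=r_3(1+k_2r_2)(\ddot z_s-G)$, where

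$$
G=\frac{k_2r_2(\ddot y-k_1\dot\varepsilon_1+\xi_2\dot\rho_2)+\xi_3\dot\rho_3}{1+k_2r_2}.
$$

However large $r_2$ is, $|G|\le|\ddot y|+C$. By (1),

$$
\dot\varepsilon_3=-\Gamma(k_3\varepsilon_3-Q),\qquad Q=\chi-m_sG,\qquad \Gamma\ge c(1+\varepsilon_3^2),\tag{11}
$$

and by Lemmas 1 and 2,

$$
|\chi|+|Q|\le C\big[(1+|v|)^q+b(x)(1+|v|)\big].\tag{12}
$$

Equation (11) gives $|u|\le\max\{|u(0)|,\sup|Q|\}$.

Suppose the solution ends at a finite time. Then $x$ has a limit, because $v$ is bounded. If the limit were interior, these estimates would keep the state in a compact subset of its domain, and the solution would continue. This proves (a), and (b) follows from Phase A. For $\beta>2$, Lemma 1 gives $b\le C(1+|B|)^{\beta/(\beta-2)}$, which proves (c).

For (d), let $\bar Q$ be the maximum of $|Q|$ on $[t-h,t]\cap[0,\infty)$, and suppose $k_3|\varepsilon_3(t)|>\bar Q+1$. By (11), this inequality persists backward over the interval, and $\frac{d}{dt}|\varepsilon_3|\le-c\varepsilon_3^2$ there. If $t\le h$, this contradicts $\varepsilon_3(0)=0$. Otherwise it gives $|\varepsilon_3(t)|\le1/(ch)$. Now use (12) and $b\le Ce^{|B|/\gamma}$. ∎

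**Remark 1.** The condition $|u|>|u_1+u_2|$ on the virtual controls in [1, Theorem 1] is not needed. For $\beta=2$ and roads of size $A$, Theorem 1 bounds the peak by $e^{C(1+A)}$. Finding the true growth requires the closing speed of the leg.

### C. Impact limit

Consider a sequence of solutions starting from rest, possibly on different roads. Index them by speeds $\nu\to\infty$, choose times $t_\nu$, and put

$$
X_\nu(\tau)=x(t_\nu+\tau/\nu),\qquad P_\nu(\tau)=\frac{p(t_\nu+\tau/\nu)-p(t_\nu)}{\nu}.\tag{13}
$$

Then $X_\nu'=v/\nu$. By Lemma 2, replacing $p$ with $p_0$ changes $P_\nu$ by $O(1/\nu)$. This is why the controller disappears from the limit. We write $X'_-$ for a left derivative.

**Lemma 3.** Let $1\le\beta\le2$. Suppose that the $X_\nu$ exist on an open interval $I\ni0$ and that $P_\nu\to P$ locally uniformly. Along a subsequence, $X_\nu$ converges locally uniformly to a locally Lipschitz function $X:I\to[-\ell,\ell]$ with one-sided derivatives, and the following hold.

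(a) $X'-P$ is nondecreasing on intervals where $X<\ell$, and nonincreasing on intervals where $X>-\ell$.

(b) Let $V=X'_-(\tau)>0$ and $g(r)=V-P(\tau)+P(r)$. If $g>0$ on $(\sigma,\tau]\subset I$, then $X'\ge g$ almost everywhere on $(\sigma,\tau)$.

(c) If $\tau_\nu\to\tau\in I$, then $\limsup H(t_\nu+\tau_\nu/\nu)/\nu\le|X'_-(\tau)|$.

(d) Suppose $X(\tau_0)=\ell$ and $X'_-(\tau_0)=V>0$ for some $\tau_0\in I$. Then $\beta=2$. For each $\lambda<V$ and all large $\nu$, the velocity $\dot z_s$ changes by at least 1 on a subinterval of $t_\nu+I/\nu$ of length at most $e^{-\lambda\nu/\gamma}$. In particular, $|\ddot z_s|\ge e^{\lambda\nu/\gamma}$ somewhere on that subinterval.

**Proof.** If $\omega$ bounds the oscillation of $P_\nu$ on $[\tau-h,\tau]\subset I$, then (9) and its mirror image give $|X_\nu'(\tau)|\le\omega+K/\nu+D/h$. The Arzelà–Ascoli theorem yields $X$. Identity (8) becomes

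$$
\big(X_\nu'-P_\nu+\nu^{-1}B(X_\nu)\big)'=-\nu^{-2}F(X_\nu).\tag{14}
$$

(a) Take a smooth $0\le\psi\le1$ with compact support in an open interval where $X<\ell$. On this support, $F(X_\nu)\le C$ for large $\nu$. Put $G_\nu=\int|F(X_\nu)|\psi^4$. Since $\beta\le2$, Lemma 1 gives $|B|\le C(1+|F|^{1/4})$. Testing (14) with $\psi^4$ and using Hölder's inequality, we get

$$
G_\nu\le C\nu^2+C\nu\int|B(X_\nu)|\psi,\qquad \int|B(X_\nu)|\psi\le C(1+G_\nu^{1/4}).
$$

Hence $G_\nu\le C\nu^2$ and $\nu^{-1}\int|B(X_\nu)|\psi\to0$. Passing to the limit in (14) gives $(X'-P)'\ge0$ in distributions. The mirror argument applies where $X>-\ell$. The two kinds of interval cover $I$, so $X$ has one-sided derivatives and

$$
\nu^{-1}B(X_\nu)\to0\quad\text{in }L^1_{\rm loc}(I).\tag{15}
$$

(b) Let $V>0$ be any subsequential limit of $X_\nu'(\tau_\nu)$ with $\tau_\nu\to\tau$, and define $g$ from this $V$. Suppose $g>0$ on $(\sigma,\tau]$. For $\sigma'\in(\sigma,\tau)$ and large $\nu$, (9) applies on $[\sigma',\tau_\nu]$. Integrating and passing to the limit gives $X'\ge g$ on $(\sigma',\tau)$. By the mean value theorem and a diagonal choice, $X'_-(\tau)$ is itself such a subsequential limit.

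(c) The preceding argument shows that $X'_-(\tau)\ge V$ for every such $V$. With its mirror image, this proves the bound on $|v|$.

Now fix $\eta>0$ and suppose $B(X_\nu(\tau_\nu))>\eta\nu$. By (15), there is a last time $\sigma_\nu<\tau_\nu$ at which $B=\eta\nu$, and $\sigma_\nu\to\tau$. Let $\tau_\nu^*$ maximize $X_\nu$ on $[\sigma_\nu,\tau_\nu]$. Then $X_\nu'(\tau_\nu^*)\ge0$, and $F>0$ on this interval. By (14),

$$
\nu^{-1}B(X_\nu(\tau_\nu))\le\eta+X_\nu'(\sigma_\nu)+P_\nu(\tau^*_\nu)-P_\nu(\sigma_\nu)\le\eta+|X'_-(\tau)|+o(1).
$$

Negative values of $B$ are treated by symmetry. Let $\eta\to0$.

(d) Fix $0<\eta<V/5$. Choose $h$ so that $P$ oscillates by less than $\eta$ on $[\tau_0-h,\tau_0+h]\subset I$. Choose $\sigma\in(\tau_0-h,\tau_0)$ with $|X(\sigma)|<\ell$, $\ell-X(\sigma)<\eta h$ and $X'(\sigma)>V-\eta$. Near $\sigma$, both $F(X_\nu)$ and $B(X_\nu)$ are bounded, so (14) gives $X_\nu'(\sigma)\to X'(\sigma)$.

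Follow $X_\nu$ from $\sigma$ as long as $X_\nu'>\eta$ and $B<(V-4\eta)\nu$. This lasts less than $h$, since $X_\nu<\ell$. Meanwhile $\int|F(X_\nu)|\,d\tau\le\|F\|_{L^1}/\eta$, so (14) gives

$$
X_\nu'\ge(V-\eta)-\eta-(V-4\eta)-o(1)=2\eta-o(1).
$$

Therefore $B$ reaches $(V-4\eta)\nu$, which is impossible if $\beta<2$.

For $\beta=2$, consider the stretch on which $B$ rises from $(V-5\eta)\nu$ to $(V-4\eta)\nu$. There $d\le Ce^{-(V-5\eta)\nu/\gamma}$ and $v\ge\eta\nu$. Its duration in the original time is thus at most $e^{-(V-5\eta)\nu/\gamma}$ for large $\nu$. By (8), $w$ falls by at least $\eta\nu$ on it. The claim follows from $\dot z_s=(m_u/m)w+\dot e_1$ and $|\dot e_1|\le C$. ∎

The next lemma identifies the limit when the input reverses direction.

**Lemma 4.** In Lemma 3, let $P$ be locally Lipschitz, with $P'\le-a<0$ on $(-S,0)\subset I$ and $aS^2>8D$.

(i) $X=-\ell$ on $[-h,0]$ for some $h\in(0,S)$.

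(ii) Suppose also that $P$ is positive and nondecreasing on $(0,\tau_1)\subset I$, and that $\int_0^{\tau_0}P=D$ with $0<\tau_0<\tau_1$. Then $X'=P$ on $(0,\tau_0)$ and $X=\ell$ on $[\tau_0,\tau_1)$.

**Proof.** We first prove a sticking rule. If $P$ is nonincreasing on an open interval and $X=-\ell$ at a point of it, then $X=-\ell$ at all later points of it. Otherwise $X'>0$ at some later point. Lemma 3(b) would then make $X$ strictly increasing on the whole preceding part of the interval, which contradicts $X\ge-\ell$.

(i) If $X>-\ell$ throughout $(-S,0)$, then $X''\le-a$ by Lemma 3(a). The oscillation of $X$ would be at least $aS^2/8>D$. Hence $X$ touches $-\ell$, and the sticking rule applies.

(ii) By Lemma 3(a) and $P(0)=0$, we have $X'\ge P$ from time 0 until $X$ reaches $\ell$. If $X'(\tau)>P(\tau)$ at some $\tau\in(0,\tau_1)$, then $g>0$ on $(-h,\tau]$, because $P\ge0$ there. Lemma 3(b) would contradict (i). Thus $X'=P$ until time $\tau_0$, and the mirrored sticking rule applies afterward. ∎

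Lemma 4 also holds with the time origin shifted and a constant subtracted from $P$.

## IV. Peak acceleration and discussion

In this section every solution starts from rest.

### A. Random road

The random road of [1] is

$$
dz_r=-\alpha z_r\,dt+\sigma_r\,dW,\qquad \alpha,\sigma_r>0,\tag{16}
$$

where $W$ is a standard Brownian motion. Put $V_*=(9D\kappa^2\sigma_r^2/2)^{1/3}$.

**Theorem 2.** Let Assumptions 1–3 hold, and start from rest on the road (16). If $1\le\beta<2$, the leg locks almost surely. If $\beta=2$, then

$$
\lim_{T\to\infty}\frac{\ln\mathcal A_T}{(\ln T)^{1/3}}=\frac{V_*}{\gamma}\quad\text{almost surely},\tag{17}
$$

and for each fixed $T>0$,

$$
\lim_{R\to\infty}\frac{\ln\Pr(\mathcal A_T>R)}{(\ln R)^3}=-\Big(\frac{\gamma}{V_*}\Big)^3.\tag{18}
$$

**Proof.** Extend $W$ to a two-sided Brownian motion. For $t\ge0$ and $|\tau|\le S$, define $P_\nu$ by (13) with $t_\nu=t$, and put

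$$
Y(\tau)=-\kappa\sigma_r\,[W(t+\tau/\nu)-W(t)]/\nu.
$$

This process is $\kappa\sigma_r\nu^{-3/2}$ times a standard Brownian motion. Let $\mathcal I(P)=\|P'\|_2^2/(2\kappa^2\sigma_r^2)$ for absolutely continuous $P$ with $P(0)=0$, and $\mathcal I(P)=\infty$ otherwise. Schilder's theorem [13, Theorem 5.2.3] states that, for $E\subset C[-S,S]$,

$$
\begin{aligned}
\limsup_{\nu\to\infty}\nu^{-3}\ln\Pr(Y\in E)&\le-\inf_E\mathcal I\quad\text{if $E$ is closed},\\
\liminf_{\nu\to\infty}\nu^{-3}\ln\Pr(Y\in E)&\ge-\inf_E\mathcal I\quad\text{if $E$ is open}.
\end{aligned}
$$

By (6) and (16), $dp_0=-\kappa\sigma_r\,dW+\zeta\,dt$ for $t\ge0$, where $\zeta$ is centered Gaussian with uniformly bounded variance. Set $\zeta=0$ for negative times. Given $\delta>0$, call the window $[t-S/\nu,t+S/\nu]$ *exceptional* if the mean of $|\zeta|$ over it exceeds $\delta\nu^2/(4S)$. For small $c$ we have $\sup_t\mathbb Ee^{c\zeta(t)^2}\le2$. By Jensen's and Markov's inequalities, a window is exceptional with probability at most $2e^{-c'\nu^4}$, where $c'>0$ depends on $\delta$ and $S$. On the nonnegative times of any other window, $|P_\nu-Y|\le\delta$ for large $\nu$.

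*Phase A: upper bound for $\beta=2$.* Fix $\lambda\in(0,1)$, and take $S\ge2$ with $\lambda^{3/2}+(D/S)^{3/2}<1$. Let $\mathcal K\subset C[-S,S]$ be the compact set on which $P(0)=0$ and $\|P'\|_2^2\le4\lambda^3/(9D)$. Equivalently, $\mathcal I\le(\lambda/V_*)^3$ on $\mathcal K$.

Let $X$ be a limit in Lemma 3 with $P\in\mathcal K$, and suppose $V=X'_-(\tau)>0$ at some $\tau\in[0,1]$. Let $(\sigma,\tau]$ be the largest subinterval of $(-S,\tau]$ ending at $\tau$ on which $g>0$. Lemma 3(b) gives $\int_\sigma^\tau g\le D$. Either $g(\sigma)=0$ or $\tau-\sigma\ge S$, so $g(r)\le D/S$ at some $r\in[\sigma,\tau]$. By the Cauchy–Schwarz inequality,

$$
V^{3/2}=g(r)^{3/2}+\frac32\int_r^\tau\sqrt g\,P'\le(D/S)^{3/2}+\frac32\sqrt D\,\|P'\|_2<1.
$$

By symmetry, $|X'_-|<1$ on $[0,1]$.

It follows that there are $\delta,\nu_0>0$ such that $\nu\ge\nu_0$ and $\operatorname{dist}(P_\nu,\mathcal K)\le2\delta$ imply $H\le\nu$ on $[t,t+1/\nu]$. Otherwise a sequence of counterexamples would contradict Lemma 3(c). On a nonexceptional window, $\operatorname{dist}(Y,\mathcal K)<\delta$ suffices. This includes windows that reach negative times, because $\mathcal K$ is invariant under $P\mapsto P(\max\{\cdot,-\nu t\})$.

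Apply Schilder's upper bound with $\lambda$ close to 1, and sum over windows. For every $\eta\in(0,1/2)$, all large $\nu$ and all $T$,

$$
\Pr\Big(\max_{[0,T]}H>\nu\Big)\le(T\nu+1)\,e^{-(1-\eta)(\nu/V_*)^3}.\tag{19}
$$

*Phase B: lower bound and locking.* For $S>3D$, define

$$
P_*(\tau)=\begin{cases}-9D\tau/S^2,&-S\le\tau\le0,\\ \big(\min\{\tau/(3D),1\}\big)^2,&0\le\tau\le S.\end{cases}
$$

By Lemma 4, every limit with input $P_*$ reaches $\ell$ at time $3D$ with speed 1. Moreover, $\|P_*'\|_2^2=4/(9D)+81D^2/S^3$. Take $S$ so large that $\mathcal I(P_*)<(1+\eta)V_*^{-3}$.

Lemma 3(d) and the same contradiction argument provide $\delta>0$ such that, for large $\nu$:

- if $\beta=2$, then $\|P_\nu-P_*\|_\infty\le2\delta$ forces $|\ddot z_s|\ge e^{(1-\eta)\nu/\gamma}$ somewhere in the window;
- if $\beta<2$, no solution that exists throughout the window satisfies $\|P_\nu-P_*\|_\infty\le2\delta$.

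Call a window *critical* if it lies in $[0,\infty)$, is not exceptional, and satisfies $\|Y-P_*\|_\infty<\delta$. For large $\nu$, the last condition has probability at least $\pi_\nu=e^{-(1+\eta)(\nu/V_*)^3}$. It depends only on the increments of $W$ in the window.

A single window in $[0,T]$ is therefore critical with probability at least $\pi_\nu-2e^{-c'\nu^4}$. Together with (10) and (19), this proves (18) on letting $\eta\to0$. Independence over nonoverlapping windows gives

$$
\Pr\big([0,T]\text{ contains no critical window}\big)\le e^{-\lfloor T\nu/(2S)\rfloor\pi_\nu}+\frac{T\nu}{S}e^{-c'\nu^4}.\tag{20}
$$

Take $T=e^k$. Use $\nu=(1+\eta)V_*k^{1/3}$ in (19) and $\nu=(1-\eta)V_*k^{1/3}$ in (20). Both bounds are summable in $k$. The Borel–Cantelli lemma, (10) and monotonicity of $\mathcal A_T$ give (17) as $\eta\to0$. For $\beta<2$, a critical window occurs almost surely, so the leg locks by Theorem 1(a). ∎

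**Remark 2.** By (18), every moment of $\mathcal A_T$ is finite, but $\mathbb E\exp(\mathcal A_T^\delta)=\infty$ for every $\delta>0$. A Gaussian road thus produces peaks with a tail heavier than any stretched exponential.

### B. Bump and sinusoidal roads

Fix a Lipschitz profile $z$ with $z(0)=0$, and let $z_r=Az$. In this subsection $N$ denotes the force (6) for $A=1$, so that $\dot p_0=-AN/m_u$.

**Theorem 3.** Let Assumptions 1–3 hold, start from rest, and let $0<t_1<t_2$. Suppose that $N$ is Lipschitz near $[t_1,t_2]$, nonzero at $t_1$ and $t_2$, and $C^1$ near each of its zeros in $[t_1,t_2]$. Let $J$ be the maximum of $|\dot N|/m_u$ over these zeros, with $J=0$ if there are none. If $\beta=2$, then

$$
\lim_{A\to\infty}A^{-1/3}\ln\Big(1+\max_{[t_1,t_2]}|\ddot z_s|\Big)=\frac1\gamma\Big(\frac{9D^2J}{2}\Big)^{1/3}.\tag{21}
$$

If $1\le\beta<2$ and $J>0$, the leg locks by time $t_2$ for all large $A$.

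**Proof.** Put $\nu=A^{1/3}$ and $V_J=(9D^2J/2)^{1/3}$. Choose $h>0$ so that $N$ is Lipschitz near $[t_1-h,t_2]$ and nonzero on $[t_1-h,t_1]$. By (10), the upper bound follows if $\limsup H(t_\nu)/\nu\le V_J$ for every sequence $t_\nu\in[t_1-h,t_2]$. We may assume that $t_\nu\to t_*$ and that $\nu N(t_\nu)$ has a finite or infinite limit.

*Phase A: finite limit.* Here $N(t_*)=0$, and $P_\nu\to P$ on $\mathbb R$, where $P'(\tau)=a_0+j\tau$ and $j=-\dot N(t_*)/m_u$.

If $j=0$, then $X'\equiv0$. This follows from Lemma 4(i) when $a_0\ne0$, and from Lemma 3(b) and boundedness of $X$ when $a_0=0$.

If $j\ne0$, shift time so that $a_0=0$. By Lemma 4, applied at each nonpositive time, $X$ rests at one end until time 0. It then crosses with speed $|j|\tau^2/2$ and rests at the other end. The crossing ends when $|j|\tau^3/6=D$, with speed $(9D^2|j|/2)^{1/3}\le V_J$. Lemma 3(c) gives the required bound.

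Now take $t_\nu$ to be a zero attaining $J>0$, and take $I$ bounded and large. Lemma 3(d) gives the lower bound in (21). For $\beta<2$, it shows that the solution cannot survive to $t_2$ along any sequence $A\to\infty$.

*Phase B: infinite limit, $\beta=2$.* We show that $H(t_\nu)=o(\nu)$. By symmetry, assume $a:=\dot p_0(t_\nu)/2>0$. Put $\Delta=ca/A$, with $c$ so small that $\Delta\le1$ and

$$
a\le\dot p_0\le3a\quad\text{on }[t_\nu-5\Delta,t_\nu+\Delta].
$$

Then $\nu\Delta\to\infty$, $a\Delta^2\to\infty$ and $a\le C\nu^3$. Write $E_k=[t_\nu-k\Delta,t_\nu]$.

Rescale around arbitrary points of $E_4$, with speed $\sqrt a$ in place of $\nu$. The inputs have subsequential limits on $\mathbb R$ with $1\le P'\le3$. Lemmas 4(i) and 3(c) give $\max_{E_4}H=o(\sqrt a)$. Hence the function

$$
\Phi=w+p_0+B(x)=v+B(x)+O(1)
$$

satisfies $|\Phi|\le\sqrt a$ and $\dot\Phi=\dot p_0-F(x)$ on $E_4$.

By Lemma 1, choose $x_1<x_2$ with $\ell-x_i\asymp a^{-2}$, such that $F\le a/2$ on $(-\ell,x_1]$ and $F\ge4a$ on $[x_2,\ell)$. Then $\dot\Phi\ge a/2$ below $x_1$, and $\dot\Phi\le-a$ above $x_2$. Within $E_4$, a stay in either region lasts at most $4/\sqrt a<\Delta$.

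*Step 1.* Since $p_0$ increases, the mirror image of (9) on $[t-\Delta,t]$ gives $v(t)\ge-C-D/\Delta$. Thus $v\ge-C/\Delta$ on $E_4$.

*Step 2.* Suppose $t\in E_3$ and $x(t)<x_1$. This stay began at some $s\in E_4$ with $x(s)=x_1$. On $[s,t]$ we have $B(x)\le B(x_1)$ and $\dot\Phi\ge a/2$, so $v(r)\ge-C/\Delta+a(r-s)/2$. Integration gives

$$
\ell-x\le C/(a\Delta^2)\quad\text{on }E_3.
$$

*Step 3.* For $t\in E_2$, apply (9) over the preceding interval of length $1/(a\Delta)\le\Delta$. On it, $g\ge v(t)-C/\Delta$. By Step 2, $x$ advances by at most $C/(a\Delta^2)$. Hence $v\le C/\Delta$ on $E_2$.

*Step 4.* Step 2 gives $B(x(t_\nu))\ge0$. If $x(t_\nu)>x_2$, this stay began at $x_2$ within $E_1$, and $\Phi$ has decreased since then. Steps 1 and 3 give $B(x(t_\nu))\le B(x_2)+C/\Delta$. The same bound is trivial if $x(t_\nu)\le x_2$.

Consequently $H(t_\nu)\le C(\ln a+1/\Delta)=o(\nu)$. ∎

**Remark 3.** For the cosine bump of [1], ending at time $t_b$, the regularity hypotheses hold whenever $N(t_b)\ne0$. If also $c_t^2<4mk_t$, then $N$ has simple zeros after the bump. For $z=\sin\omega t$, on increasingly late windows longer than half a period,

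$$
J\to\frac{m\omega^3}{m_u}\left|\frac{k_t+ic_t\omega}{k_t-m\omega^2+ic_t\omega}\right|.
$$

The largest peaks occur when the tire force changes sign and the leg crosses its travel. When the tire force is largest, the leg is held nearly still against one end.

### C. Worst road

Let $\bar{\mathcal A}(A)$ be the supremum of $|\ddot z_s|$ over all times and all $A$-Lipschitz roads.

**Theorem 4.** Let Assumptions 1–3 hold, let $\beta=2$, and start from rest. Then

$$
\lim_{A\to\infty}A^{-1/2}\ln\bar{\mathcal A}(A)=\frac{2\sqrt{\kappa D}}{\gamma}.\tag{22}
$$

The same limit holds if only single triangular bumps are allowed.

**Proof.** Put $\nu=\sqrt A$. By (6),

$$
\dot p_0=\zeta_0-\kappa\dot z_r,\qquad \zeta_0=[k_t(Z_0-z_r)+c_t\dot Z_0]/m_u.
$$

The pair $(Z_0-z_r,\dot Z_0)$ solves a stable linear system with input $\dot z_r$, so $|\zeta_0|+|\dot\zeta_0|\le CA$. For any sequence of roads and times, we may therefore assume that $\zeta_0(t_\nu)/A\to\bar\zeta$ and that $P_\nu\to P$ on $\mathbb R$, with $|P'-\bar\zeta|\le\kappa$.

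If $|\bar\zeta|>\kappa$, Lemma 4(i) gives $X'_-(0)=0$. Otherwise $|P'|\le2\kappa$. In that case, if $V=X'_-(0)>0$, Lemma 3(b) gives $X'(r)\ge V+2\kappa r$ on $(-V/(2\kappa),0)$. Hence $V^2/(4\kappa)\le D$. Negative speeds are symmetric. Lemma 3(c) and (10) give the upper bound.

For the lower bound, fix $\eta\in(0,1)$. On the ramp $z_r=At$, the function $\zeta_0/A$ does not depend on $A$, starts at 0 and tends to $\kappa$. Choose $t_0>0$ at which it equals $(1-\eta)\kappa$. Let the road rise with speed $A$ until $t_0$ and then descend with speed $A$ to zero. With $t_\nu=t_0$, the limit input has

$$
P'=-\eta\kappa\quad(\tau<0),\qquad P'=(2-\eta)\kappa\quad(\tau>0).
$$

By Lemma 4, $X$ reaches $\ell$ with speed $\sqrt{2(2-\eta)\kappa D}$. Apply Lemma 3(d) and let $\eta\to0$. ∎

### D. Discussion

**Remark 4.** The lower bounds use the controller only through a bound on $|e_1|+|\dot e_1|$ that is independent of time and road. They therefore hold for every controller with this guarantee, and no tuning of (4) improves the constants. Lemma 3(d) and the Cauchy–Schwarz inequality also give $\int\ddot z_s^2\,dt\ge e^{\lambda\nu/\gamma}$. In Theorem 3 with $J>0$, the logarithm of the RMS acceleration is thus asymptotically at least half that of the peak.

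**Remark 5.** The proof of Theorem 1(c) uses only the asymptotics in Lemma 1. It is enough to raise the friction exponent above 2 in an arbitrarily thin neighborhood of $\pm\ell$, keeping $\mu$ positive and locally Lipschitz. The peak is then at most polynomial in $A$, and every trajectory that avoids the neighborhood is unchanged.

**Remark 6.** Take the SI values $M=m_s=240$, $L_1=0.1$ and $\mu_2=0.155$ from [1], and read the entry 23.61 kg in its Table I as $m_u$. Then $\gamma\approx0.018\,n_x$ m/s. Asymptotically, this much extra closing speed multiplies the peak by $e$.

The laws above are limits for the model (1)–(4), and we have not estimated where they set in. At large amplitudes a real tire leaves the road and a real actuator saturates. The laws describe the force that the design demands, and they do not conflict with the simulations in [1].

## V. Conclusion

This paper analyzed the bioinspired reference model inside the approximation-free control loop, over the whole travel of the leg. Firstly, the Lagrangian joint friction acts as a logarithmic barrier and prevents locking on every continuous road. With the exponent 1 printed in [1], the leg locks almost surely on the random road. Secondly, the logarithmic barrier produces the exponential peaks (17), (21) and (22), and uniform tracking of position and velocity passes them to the body. A stronger barrier near the ends of the travel removes the exponential growth. Tire lift-off, actuator saturation and the exact constant for the RMS acceleration remain open.

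## Appendix: Proof of Lemma 1

Up to a constant, the joint angle is $\varphi=\arcsin(x/(2L_1))+\arcsin(x/(2L_2))$, so $\varphi'=1/(2\sigma_1)+1/(2\sigma_2)$. The friction term $\mu_2n_x\dot\varphi\,\partial\varphi/\partial y$ in [1, (A4)] equals $\mu_2n_x\varphi'^2\dot x$, which is the case $\beta=2$.

We have $2\sigma_1=\sqrt{\ell^2-x^2}\asymp d^{1/2}$ and $\sigma_2\ge\sqrt{L_2^2-L_1^2}>0$. At $x=\pm\ell$, the bracket in (3) equals $\sigma_1(x_0)+\sigma_2(x_0)-\sigma_2(\ell)>0$. This gives the estimates for $F$ and $b$. Since $\beta\ge1$ and $b$ is bounded below by a positive constant, $F/b$ is bounded. Integration gives the claims on $B$ for $\beta\ne2$. For $\beta=2$,

$$
b(x)=\frac{2\ell\gamma}{\ell^2-x^2}+O(d^{-1/2}).
$$

The first term is the derivative of $\gamma\ln\frac{\ell+x}{\ell-x}$, and the remainder is integrable. ∎

## References

[1] X. Hu, G. Wen, S. Yin, Z. Tan, and Z. Pan, "Approximation-free control based on the bioinspired reference model for suspension systems with uncertainty and unknown nonlinearity," arXiv:2204.04456, 2022.

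[2] Z. Wu, X. Jing, J. Bian, F. Li, and R. Allen, "Vibration isolation by exploring bio-inspired structural nonlinearity," *Bioinspiration & Biomimetics*, vol. 10, 2015.

[3] H. Pan, X. Jing, W. Sun, and H. Gao, "A bioinspired dynamics-based adaptive tracking control for nonlinear suspension systems," *IEEE Trans. Control Syst. Technol.*, vol. 26, 2018.

[4] J. Li, X. Jing, Z. Li, and X. Huang, "Fuzzy adaptive control for nonlinear suspension systems based on a bioinspired reference model with deliberately designed nonlinear damping," *IEEE Trans. Ind. Electron.*, vol. 66, 2019.

[5] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[6] R. H. Davis, J.-M. Serayssol, and E. J. Hinch, "The elastohydrodynamic collision of two spheres," *J. Fluid Mech.*, vol. 163, 1986.

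[7] M. Hillairet, "Lack of collision between solid bodies in a 2D incompressible viscous flow," *Comm. Partial Differential Equations*, vol. 32, 2007.

[8] G. Gravina, S. Schwarzacher, O. Souček, and K. Tůma, "Contactless rebound of elastic bodies in a viscous incompressible fluid," arXiv:2011.01932, 2020.

[9] B. Maury, "A gluey particle model," *ESAIM: Proc.*, vol. 18, 2007.

[10] L. Paoli and M. Schatzman, "Mouvement à un nombre fini de degrés de liberté avec contraintes unilatérales: cas avec perte d'énergie," *RAIRO Modél. Math. Anal. Numér.*, vol. 27, 1993.

[11] H. P. McKean, "A winding problem for a resonator driven by a white noise," *J. Math. Kyoto Univ.*, vol. 2, 1963.

[12] T. W. Burkhardt, "First passage of a randomly accelerated particle," arXiv:1603.07017, 2016.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
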